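# A Short Convergence Proof for Dual Graph Regularized Latent Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The dual graph regularized low-rank representation model (DGLRR) of Yin, Gao, Lin, Shi and Guo is solved by a parallel linearized method whose penalty parameter grows without bound. Its convergence was originally derived from six lemmas. We derive it from one inequality. The objective of the subproblem, normalized and evaluated at an optimal solution, is a Lyapunov function, and the growth of the penalty forces its dual part to vanish. The proof needs neither optimality conditions for the subproblems nor bounds on subgradients, and it holds under weaker hypotheses. Separately, we examine the unscaled multipliers, whose convergence the original proof does not establish.**

***Index Terms*— Low-rank representation, dual graph regularization, linearized alternating direction method, unbounded penalty, convergence analysis.**

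## I. Introduction

Low-rank representation describes each sample in a data set as a combination of the samples and favors coefficient matrices of low rank. Its latent version [6] treats the rows of the data matrix in the same way. Yin *et al.* [12] added a graph regularizer on each side, obtaining the DGLRR model, and solved it by an algorithm called GLADMPSAP. Their main theorem states that this algorithm converges to an optimal solution.

Three features complicate the analysis: three blocks are updated in parallel, the graph terms are linearized, and the penalty parameter tends to infinity. The first two can be absorbed into a proximal term by a known device. The third puts the algorithm outside the usual fixed-penalty theory. We show that it can instead be used to shorten the proof.

The contributions are these.

1) We prove the convergence theorem of [12] by comparing two values of the subproblem objective and extracting one subsequence.
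2) We remove the lower bound on the penalty increments that [12] imposes in terms of the graph Laplacians.
3) Independently of that proof, we describe the behavior of the multipliers.

Section II discusses earlier analyses, and Section III recalls the model and the algorithm. Section IV states the theorem, Section V treats the multipliers, and Section VI concludes. The entire proof of the theorem is in Appendix A. Appendix B proves the complementary results.

## II. Related Work

### A. Linearization as a Proximal Term

Linearized and parallel splitting schemes can be read as versions of Rockafellar's proximal method of multipliers [9]; see Shefi and Teboulle [11] and Deng *et al.* [3]. For a fixed penalty, Börgens and Kanzow [1] reduce a regularized parallel scheme to the proximal point method in a modified inner product. Sabach and Teboulle [10] and Lu *et al.* [7] obtain convergence rates from short one-step inequalities. The analysis in [7] allows nondecreasing penalties, and its conclusion is a bound for weighted averages of the iterates.

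We borrow the proximal reading from this literature. We also use the standard three-point inequality for a proximal step (cf. [2]) and the usual closing argument for Fejér monotone sequences. All three are written out below.

### B. Unbounded Penalty Parameters

Lin, Chen and Ma [4] proved convergence for robust PCA with nondecreasing penalties $\mu_k$ satisfying $\sum_k\mu_k^{-1}=\infty$. The closest predecessor of [12], and of this paper, is the multi-block result of Lin, Liu and Li [5, Theorem 2]. It assumes bounded subgradients and uses a separate proposition to show that the scaled multipliers $Y_k/\mu_k$ tend to zero. The proof in [12] adds estimates for the linearized graph terms and passes to the limit in three sequences of subgradients.

Our Lyapunov function is a variant of those in [5] and [12], and the term $\mu_k^{-2}\|Y_k-Y^*\|^2$ is taken from them. The step we have not seen in these works is to *retain* the decrease of this term caused by raising $\mu_k$. That decrease has the same weight $1/\mu_k$ as the optimality gap, so the gap and the scaled multiplier vanish along the same subsequence. This replaces the separate argument for the multipliers and all limits of subgradients.

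## III. The DGLRR Model and Its Solver

### A. The Model

We write $\|\cdot\|$ for the Frobenius norm of a matrix or a triple of matrices. The spectral, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$. For a positive semidefinite operator $M$, let $\|w\|_M^2=\langle w,Mw\rangle$.

Let $X\in\mathbb R^{d\times n}$ and $\lambda,\beta,\gamma\ge0$. The graph Laplacians $L_Z$ and $L_G$ are symmetric positive semidefinite. For $w=(Z,G,E)$, put

$$
\begin{aligned}
f(w)&=\|Z\|_*+\|G\|_*+\lambda\|E\|_1,\\
q(w)&=\tfrac\beta2\operatorname{tr}(ZL_ZZ^T)+\tfrac\gamma2\operatorname{tr}(GL_GG^T),\\
\mathcal Aw&=XZ+GX+E,\qquad r(w)=X-\mathcal Aw.
\end{aligned}
$$

The DGLRR problem [12, (5)] is

$$
\min_w\ F(w):=f(w)+q(w),\qquad\text{s.t. } r(w)=0. \tag{1}
$$

Its optimal value is denoted by $F^*$. A matrix $Y^*$ is a *Lagrange multiplier* of (1) if

$$
\Phi(w):=F(w)-F^*+\langle Y^*,r(w)\rangle\ge0\quad\text{for all }w. \tag{2}
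$$

### B. The Algorithm

Given penalties $\mu_k>0$, define

$$
N_k(w)=(\eta_Z\mu_k+\beta\|L_Z\|_2)\|Z\|^2+(\eta_G\mu_k+\gamma\|L_G\|_2)\|G\|^2+\eta_E\mu_k\|E\|^2.
$$

With $r_k=r(w_k)$, one iteration of GLADMPSAP is

$$
w_{k+1}=\operatorname*{argmin}_w\ f(w)+\big\langle\nabla q(w_k)-\mathcal A^*(Y_k+\mu_kr_k),\,w\big\rangle+\tfrac12N_k(w-w_k), \tag{3}
$$

$$
Y_{k+1}=Y_k+\mu_kr_{k+1}. \tag{4}
$$

Here $\nabla q(w)=(\beta ZL_Z,\gamma GL_G,0)$ and $\mathcal A^*Y=(X^TY,YX^T,Y)$. Thus (3) separates into the three thresholding steps (14)–(16) of [12]. The printed formula (14) omits $\eta_E$ from its step size. We restore it, in agreement with condition (22) of [12], on which the proof there rests.

In [12] the penalty is updated by

$$
\mu_{k+1}=\mu_k+\rho_k\mu_{\max},\qquad \rho_k\in\{1,\rho_0\}, \tag{5}
$$

with constants $\rho_0,\mu_{\max}>0$. We allow general penalty sequences and, as usual, let the iteration run without a stopping test.

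## IV. Convergence Analysis

***Theorem 1 (Convergence of GLADMPSAP):*** *Suppose that $\eta_Z,\eta_G>3\|X\|_2^2$, $\eta_E>3$, $\sum_k\mu_k^{-1}=\infty$, and $\mu_{k+1}-\mu_k\ge\delta$ for some $\delta>0$ and all $k$. Then, from any starting point, the sequence $(Z_k,G_k,E_k)$ generated by (3)–(4) converges to an optimal solution of (1), and $Y_k/\mu_k\to0$.*

The proof is in Appendix A. Theorem 1 of [12] assumes the same conditions on $\eta_E$ and $\sum_k\mu_k^{-1}$, together with $\eta_Z,\eta_G>3\|X\|_2^2+c$ and

$$
\mu_{k+1}-\mu_k>C_0\max\left\{\frac{\beta\|L_Z\|_2}{\eta_Z-3\|X\|_2^2-c},\ \frac{\gamma\|L_G\|_2}{\eta_G-3\|X\|_2^2-c}\right\} \tag{6}
$$

for positive constants $c$ and $C_0$. Rule (5) already gives $\delta=\min\{1,\rho_0\}\mu_{\max}$. Hence Theorem 1 covers every run considered in [12], and (6) is unnecessary.

If the theorem of [12] is read for arbitrary penalties satisfying its hypotheses, then (6) supplies $\delta$ unless both graph terms vanish. The next statement covers that case as well.

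***Proposition 2:*** *If $\delta=0$ is allowed in Theorem 1, then $(Z_k,G_k,E_k)$ still converges to an optimal solution, and $(Y_k-Y^*)/\mu_k\to0$ for some Lagrange multiplier $Y^*$.*

## V. Behavior of the Multipliers

The statement in [12] lists $Y_k$ among the iterates, although a solution of (1) has no $Y$ component. The proof there concludes that $(Z_k,G_k,E_k)$ converges and that $\mu_k^{-2}\|Y_k-Y^\infty\|^2\to0$. These are the conclusions obtained above. Convergence of the unscaled multipliers is expressly not claimed in [5, Remark 1], and the hypotheses listed in [12] do not by themselves imply it.

***Example 3:*** Take $d=n=1$, $X=\lambda=1$, $\beta=\gamma=0$ and $\eta_Z=\eta_G=\eta_E=4$. Start from $w_0=0$, $Y_0=0$, $\mu_0=1$. Then $Z_k=G_k=E_k=:z_k$ and $r_k=1-3z_k$. The next iterate $z_{k+1}$ is obtained by soft thresholding $z_k+r_k/4+Y_k/(4\mu_k)$ at level $1/(4\mu_k)$.

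If $r_{k+1}=0$, then $z_{k+1}=1/3$, which gives $r_k=3(Y_k-1)/\mu_k$ and $Y_{k+1}=Y_k$. So $r_{k+1}=r_{k+2}=0$ implies $Y_k=Y_{k+1}=1$ and $r_k=0$. Backward induction would then contradict $r_0=1$. Hence $r_k\ne0$ infinitely often, whatever the penalties.

With $z_k$ and $Y_k$ fixed, $r_{k+1}\to r_k/4$ as $\mu_k\to\infty$. So when $r_k\ne0$, a large $\mu_k$ makes $|Y_{k+1}|$ arbitrarily large, by (4). Now choose the penalties in stages. In each stage, use increments of $1$ until the reciprocals in that stage sum to at least $1$ and $r_k\neq0$. Then choose $\mu_k\ge\mu_{k-1}+1$ so that $|Y_{k+1}|>k$. The hypotheses of Theorem 1 hold, as does (6) with $c=1/2$, but $Y_k$ is unbounded.

This example uses unbounded increments, which rule (5) excludes. Under that rule we obtain more than is proved in [12].

***Proposition 4:*** *In Theorem 1, suppose also that the increments $\mu_{k+1}-\mu_k$ are bounded, as in (5). Then $Y_k$ is bounded and all its accumulation points are Lagrange multipliers. In particular, $(Z_k,G_k,E_k,Y_k)$ converges to a KKT point whenever the Lagrange multiplier is unique.*

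## VI. Conclusion and Future Work

The convergence of GLADMPSAP follows from one comparison of subproblem values, once the decrease caused by raising the penalty is retained. One question is settled neither here nor by the argument in [12]: under rule (5), when (1) has several Lagrange multipliers, must $Y_k$ converge to one of them?

## Appendix A (Proof of Theorem 1)

***Lemma 5:*** *Problem (1) has an optimal solution and a Lagrange multiplier.*

*Proof:* Eliminating $E$ leaves a continuous objective that is at least $\|Z\|_*+\|G\|_*$, so the minimum is attained. The convex function $p(B)=\inf\{F(w):\mathcal Aw=B\}$ is finite everywhere, because $F\ge0$ and $\mathcal A$ is onto. It therefore has a subgradient $Y^*$ at $X$ [8, Theorem 23.4]. Then $F(w)\ge p(\mathcal Aw)\ge F^*-\langle Y^*,r(w)\rangle$, which is (2). □

Fix such a $Y^*$ and put $U_k=(Y_k-Y^*)/\mu_k$. Let $M_k=P+R/\mu_k$, where the self-adjoint operators $P$ and $R$ are given by

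$$
\begin{aligned}
\langle w,Pw\rangle&=\eta_Z\|Z\|^2+\eta_G\|G\|^2+\eta_E\|E\|^2-\|\mathcal Aw\|^2,\\
\langle w,Rw\rangle&=\beta\|L_Z\|_2\|Z\|^2+\gamma\|L_G\|_2\|G\|^2-2q(w).
\end{aligned}
$$

Clearly $R\succeq0$. Also $P\succ0$, since $\|\mathcal Aw\|^2\le3(\|X\|_2^2\|Z\|^2+\|X\|_2^2\|G\|^2+\|E\|^2)$. Hence $M_k\succeq M_{k+1}\succeq P\succ0$. Define

$$
\Psi_k(w)=\frac2{\mu_k}\Phi(w)+\|r(w)+U_k\|^2+\|w-w_k\|_{M_k}^2.
$$

At an optimal solution $w^*$ both $\Phi$ and $r$ vanish, so

$$
\Psi_k(w^*)=\|U_k\|^2+\|w^*-w_k\|_{M_k}^2. \tag{7}
$$

***Lemma 6:*** *For every optimal solution $w^*$,*

$$
\Psi_k(w^*)-\Psi_{k+1}(w^*)\ge\frac2{\mu_k}\Big(\Phi(w_{k+1})+\delta\|U_{k+1}\|^2\Big)+\|r_{k+1}\|^2+\|w_{k+1}-w_k\|_{M_k}^2. \tag{8}
$$

*Proof:* We first check that $w_{k+1}$ minimizes $\Psi_k$. The coefficient of the linear term in (3) is the gradient at $w_k$ of the quadratic

$$
h(w)=q(w)+\langle Y_k,r(w)\rangle+\tfrac{\mu_k}2\|r(w)\|^2.
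$$

With $v=w-w_k$, that term therefore equals $h(w)-q(v)-\frac{\mu_k}2\|\mathcal Av\|^2$ up to a constant. Moreover $N_k(v)-2q(v)-\mu_k\|\mathcal Av\|^2=\mu_k\|v\|_{M_k}^2$. So, up to constants, the objective of (3) is $f(w)+h(w)+\frac{\mu_k}2\|v\|_{M_k}^2$, which is $\frac{\mu_k}2\Psi_k(w)$.

Let $Q(v)=\|\mathcal Av\|^2+\|v\|_{M_k}^2$. The function $\Psi_k(w)-Q(w-w_{k+1})$ is $\frac2{\mu_k}\Phi$ plus an affine function, so it is convex. It has the same directional derivatives at $w_{k+1}$ as $\Psi_k$, so it too is minimized there. Since $\mathcal A(w^*-w_{k+1})=r_{k+1}$, this gives

$$
\Psi_k(w^*)\ge\Psi_k(w_{k+1})+\|r_{k+1}\|^2+\|w^*-w_{k+1}\|_{M_k}^2.
$$

By (4), the middle term of $\Psi_k(w_{k+1})$ is

$$
\|r_{k+1}+U_k\|^2=\Big(\frac{\mu_{k+1}}{\mu_k}\Big)^2\|U_{k+1}\|^2\ge\Big(1+\frac{2\delta}{\mu_k}\Big)\|U_{k+1}\|^2.
$$

Now (8) follows from $M_k\succeq M_{k+1}$ and (7). □

*Proof of Theorem 1:* By (7) and (8), the sequence $w_k$ is bounded. Summing (8) gives $r_k\to0$ and

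$$
\sum_k\mu_k^{-1}\big(\Phi(w_{k+1})+\delta\|U_{k+1}\|^2\big)<\infty.
$$

Since $\sum_k\mu_k^{-1}=\infty$, there is a subsequence along which $\Phi(w_k)\to0$, $U_k\to0$, and $w_k$ tends to some $\bar w$. Then $r(\bar w)=0$ and $\Phi(\bar w)=0$, so $\bar w$ is optimal.

By (8) with $w^*=\bar w$, the sequence $\Psi_k(\bar w)$ is nonincreasing. By (7) and $M_k\preceq M_0$, it tends to zero along the subsequence, and hence along all $k$. As $M_k\succeq P\succ0$, we get $w_k\to\bar w$ and $U_k\to0$. Finally $\mu_k\to\infty$, so $Y_k/\mu_k\to0$. □

## Appendix B (Proofs of Propositions 2 and 4)

Nothing in this appendix is needed for Theorem 1. We use the standard facts that the subdifferential of a finite convex function on a Euclidean space is monotone, has a closed graph, and is bounded on bounded sets [8, Section 24].

Put $s_k=\mu_k(w_{k+1}-w_k)$. Since $w_{k+1}$ minimizes $\Psi_k$,

$$
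g_k:=\mathcal A^*Y_{k+1}-M_ks_k\in\partial F(w_{k+1}). \tag{9}
$$

Lemma 6 holds for $\delta=0$ with the same proof. So in both propositions $w_k$, $U_k$ and $g_k$ are bounded. Note also that if $\bar w$ is optimal and $\mathcal A^*\bar Y\in\partial F(\bar w)$, then $\bar Y$ satisfies (2).

*Proof of Proposition 2:* As before, (8) gives a subsequence of $w_k$ tending to an optimal $\bar w$. It also gives $s_k/\mu_k\to0$.

If $\mu_k\to\infty$, divide (9) by $\mu_k$. The third block gives $Y_{k+1}/\mu_k\to0$, so $U_k\to0$.

If $\mu_k$ is bounded, then $Y_k$ is bounded and $s_k\to0$. Refine the subsequence so that $Y_k\to\bar Y$. By (9), $\bar Y$ is a Lagrange multiplier, and we may take $Y^*=\bar Y$.

In either case the nonincreasing sequence $\Psi_k(\bar w)$ tends to zero along a subsequence, and hence along all $k$. □

*Proof of Proposition 4:* Here $\mu_k$ is of order $k$, and $\theta_k:=\mu_k/\mu_{k-1}=1+O(1/k)$. With $D_k=Y_{k+1}-Y_k=\mu_kr_{k+1}$, we have

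$$
\mathcal As_k=\mu_k(r_k-r_{k+1})=\theta_kD_{k-1}-D_k. \tag{10}
$$

*Boundedness.* By (9), $Ps_k=\mathcal A^*Y_{k+1}+O(1)$. With $H=\mathcal AP^{-1}\mathcal A^*\succ0$, equation (10) becomes

$$
(I+H)Y_{k+1}=(1+\theta_k)Y_k-\theta_kY_{k-1}+O(1).
$$

When $\theta_k$ is replaced by $1$, each eigenvalue $b>0$ of $H$ gives the characteristic roots $(1\pm i\sqrt b)/(1+b)$, of modulus less than $1$. So in a suitable norm, the linear part of the map $(Y_k,Y_{k-1})\mapsto(Y_{k+1},Y_k)$ is a contraction, uniformly for large $k$. Hence $Y_k$, $D_k$ and $s_k$ are bounded.

*Accumulation points.* By (9), it suffices to show that $s_k\to0$. Monotonicity gives $\langle g_k-g_{k-1},s_k\rangle\ge0$. Together with (10), this yields

$$
2\langle M_ks_k-M_{k-1}s_{k-1},s_k\rangle\le2\langle D_k,\mathcal As_k\rangle=\theta_k^2\|D_{k-1}\|^2-\|D_k\|^2-\|\mathcal As_k\|^2.
$$

Since $M_{k-1}-M_k=O(k^{-2})$, the left side is at least $\|s_k\|_{M_k}^2-\|s_{k-1}\|_{M_{k-1}}^2-O(k^{-2})$. Writing $a_k=\|s_k\|_{M_k}^2+\|D_k\|^2$ and $C$ for constants, we obtain

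$$
a_k+\|\mathcal As_k\|^2\le a_{k-1}+C\big(\|D_{k-1}\|^2/\mu_{k-1}+k^{-2}\big). \tag{11}
$$

Let $S_m=\sum_{k\le m}\|\mathcal As_k\|^2$ and $T_m=\sum_{k\le m}\|D_k\|^2/\mu_k$. Summing (11) gives $S_m\le C(1+T_m)$. Summation by parts, the Cauchy–Schwarz inequality and $\sum_k\mu_k^{-2}<\infty$ give

$$
T_m=\sum_{k\le m}\langle Y_{k+1}-Y_k,r_{k+1}\rangle=O(1)+\sum_{k\le m}\frac{\langle Y_k,\mathcal As_k\rangle}{\mu_k}\le C\big(1+\sqrt{S_m}\big). \tag{12}
$$

Thus $S_m$ and $T_m$ are bounded. The error terms in (11) are therefore summable, and $a_k$ converges.

Finally, the subgradient inequality for (9) gives

$$
\frac{\|s_k\|_{M_k}^2}{\mu_k}\le\big(F(w_k)-F(w_{k+1})\big)+\frac{\langle Y_k,\mathcal As_k\rangle}{\mu_k}+\frac{\langle D_k,\mathcal As_k\rangle}{\mu_k}.
$$

The three terms on the right have bounded partial sums: the first telescopes, the second is controlled by (12), and the third by the Cauchy–Schwarz inequality. Hence $\sum_ka_k/\mu_k<\infty$. Since $\sum_k\mu_k^{-1}=\infty$, the limit of $a_k$ is zero, and so $s_k\to0$. □

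## References

[1] E. Börgens and C. Kanzow, "Regularized Jacobi-type ADMM-methods for a class of separable convex optimization problems in Hilbert spaces," *Comput. Optim. Appl.*, vol. 73, no. 3, pp. 755–790, 2019.

[2] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, pp. 538–543, 1993.

[3] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, "Parallel multi-block ADMM with o(1/k) convergence," arXiv:1312.3040, 2013.

[4] Z. Lin, M. Chen, and Y. Ma, "The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices," arXiv:1009.5055, 2010.

[5] Z. Lin, R. Liu, and H. Li, "Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning," *Mach. Learn.*, 2015, arXiv:1310.5035.

[6] G. Liu and S. Yan, "Latent low-rank representation for subspace segmentation and feature extraction," in *Proc. ICCV*, 2011, pp. 1615–1622.

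[7] C. Lu, J. Feng, S. Yan, and Z. Lin, "A unified alternating direction method of multipliers by majorization minimization," arXiv:1607.02584, 2016.

[8] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ, USA: Princeton Univ. Press, 1970.

[9] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, no. 2, pp. 97–116, 1976.

[10] S. Sabach and M. Teboulle, "Faster Lagrangian-based methods in convex optimization," arXiv:2010.14314, 2020.

[11] R. Shefi and M. Teboulle, "Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization," *SIAM J. Optim.*, vol. 24, no. 1, pp. 269–297, 2014.

[12] M. Yin, J. Gao, Z. Lin, Q. Shi, and Y. Guo, "Dual graph regularized latent low-rank representation for subspace clustering," *IEEE Trans. Image Process.*, 2015, doi: 10.1109/TIP.2015.2472277.
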